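\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathsf R}
\newcommand{\W}{\mathsf W}
\newcommand{\G}{\mathcal G_\alpha}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{\textsc{A Wiener test for the controllability of nonautonomous measure
driven integrodifferential equations of parabolic type}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the driving measure $\mathrm dh$ of a parabolic
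integrodifferential system may accumulate at the terminal time $a$ before
controllability is lost. The coefficients have a common domain and are $C^1$ in
time, and the controls belong to $L^p$, $1<p<\infty$, and act through a surjective
operator. The linear part then reaches exactly the trace space. If
$\int_0^a(h(a)-h(a-t))^pt^{-p}\dd t$ converges, the same holds for every
Carath\'eodory nonlinearity with linear growth and a linear bound on the measure of
noncompactness, however large the constants. If it diverges and the generator
satisfies a nondegeneracy condition, an arbitrarily small perturbation makes every
state of the trace space unreachable. The sets of times on which the integral can
diverge are exactly the null sets of a Bessel capacity. For the Dirichlet heat
equation with memory on a bounded Lipschitz domain, with the term
$\cos(N)\dd h$ and $L^2$ controls acting everywhere, null controllability holds if
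and only if $\int_0^a(h(a)-h(a-t))^2t^{-3/2}\dd t<\infty$.
\end{abstract}

\noindent\textbf{\textit{Mathematical Subject Classification:}}
26A42, 31C45, 34A38, 45K05, 93B03, 93B05.

\section{Introduction}

A measure driven equation may undergo infinitely many impulses in a bounded time
interval. For a control problem, the delicate case is that of Zeno trajectories
whose impulses accumulate at the terminal time, because the control has less and
less time to correct each of them.

Cao and Sun \cite{CS} studied the exact controllability of measure driven evolution
systems under nonlocal conditions in the sense of Byszewski \cite{By}. Niang, Ly,
Ndiaye and Diop \cite{NLND} extended their theorem to the system with memory
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\mathrm d\zeta(t)=\Big[\A(t)\zeta(t)+\displaystyle\int_0^t\Delta(t,s)\zeta(s)\dd s
+\V u(t)\Big]\mathrm dt+\delta(t,\zeta(t))\dd h(t),\quad t\in[0,a],\\[2mm]
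\zeta(0)+g(\zeta)=\zeta_0.
\end{array}\right.
\end{equation}
Here $\X$ and $\mathbb K$ are real Banach spaces, each $\A(t)$ generates an analytic
semigroup on $\X$ and has domain $\Y$, the operator $\V:\mathbb K\to\X$ is bounded,
and $h$ is nondecreasing and left continuous. We take $u\in L^p(0,a;\mathbb K)$ with
$1<p<\infty$; in \cite{NLND}, $p=2$. The theorem of \cite{NLND} assumes that the
linear part reaches all of $\X$ and that certain integrals against $\mathrm dh$ are
small. It is illustrated by a heat equation with memory, with the term
$M_0\cos(N)\dd h$ and impulses at the times $1-1/k$.

Parabolic smoothing is a known obstruction to the first assumption \cite{Tr}, which
in fact forces $\A(a)$ to be bounded (Remark \ref{bounded}). The most that the
linear part can reach is the trace space
\[
\X_p=(\X,\Y)_{1-1/p,\,p}.
\]
For autonomous equations without memory this is the classical trace theorem
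\cite{Lu}. It is therefore natural to try to extend the theorem of \cite{NLND} to
unbounded operators by taking the targets in $\X_p$. We show that this extension is
false, however small the nonlinearity, and we find the condition on $h$ that makes
it true. The condition involves the Wiener integral
\begin{equation}\label{wiener}
\W_{d,p}h(a)=\int_0^a\Big(\frac{h(a)-h(a-t)}{t^d}\Big)^p\frac{\mathrm dt}{t},
\qquad 0<d<1.
\end{equation}
Under the regularity assumptions (A1)--(A2) below, our contributions are as follows.
\begin{enumerate}
\item If $\V$ is onto and $\W_{1-1/p,p}h(a)<\infty$, then \eqref{sys} is
controllable to $\X_p$ for every Carath\'eodory $\delta$ with linear bounds on its
growth and noncompactness. No smallness of $\delta$ is needed. The nonlocal term is
compact, takes values in $\X_p$ and has a small growth constant
(Theorem \ref{suff}).
\item If the integral diverges and $\A(a)$ satisfies the nondegeneracy condition
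(H3), an arbitrarily small bounded forcing makes every state of $\X_p$ unreachable,
for every $\V$. An arbitrarily small linear term of rank one also destroys
controllability (Theorem \ref{nec}).
\item A set of terminal times fails the test for some $h$ if and only if it has zero
Bessel capacity of an explicit order. A pure jump function $h$ suffices
(Theorem \ref{cap}).
\item The heat equation of \cite{NLND}, with its fixed nonlinearity $M_0\cos N$, has
its own test. On a bounded Lipschitz domain and with $g=0$, the set reached by $L^2$
controls equals $H^1_0$ if $\W_{1/4,2}h(a)<\infty$, and is disjoint from $H^1_0$
otherwise (Theorem \ref{heat}). With jumps $k^{-\gamma}$ at the times $1-1/k$, null
controllability at time $1$ holds exactly when $\gamma>5/4$.
\end{enumerate}

The invariance of reachable sets under nonlinear perturbations goes back to Seidman
\cite{Se}. For the reachable spaces of heat equations and their stability under
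perturbations, see \cite{CR,ELT}; for $L^p$ controls and nonlocal terms, see
\cite{MPT}. The method of \cite{LTT} gives null controllability in the presence of
a source that decays fast enough at the terminal time. These works concern
$\mathrm dh=\mathrm dt$. In that case, and after adding finitely many impulses,
\eqref{wiener} is always finite. We know of no earlier necessary and sufficient
condition on the driving measure for these controllability properties, nor of a
description of the exceptional terminal times.

Section \ref{s2} contains the linear estimates and the results that we quote. The
abstract theorems are proved in Section \ref{s3}, and the heat equation is treated
in Section \ref{s4}.

\section{Preliminaries}\label{s2}

The coefficients and $h$ are given on $[0,b]$, and the terminal time is
$a\in(0,b]$. The letter $C$ denotes constants that may change from line to line.

\subsection{Integrodifferential equations}

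Let $\Y$ be a Banach space, densely and continuously embedded in $\X$, and put
$\Sigma=\{(t,s):0\le s\le t\le b\}$. Let $\A(t),\Delta(t,s)\in\mathcal L(\Y,\X)$.

\begin{definition}[\cite{Gr}]
A resolvent operator is a family $\R(t,s)\in\mathcal L(\X)$, $(t,s)\in\Sigma$, with
$\R(s,s)=I$, that leaves $\Y$ invariant, is strongly continuous on $\Sigma$ both in
$\X$ and in $\Y$, and satisfies, for $y\in\Y$,
\begin{align}
\partial_t\R(t,s)y&=\A(t)\R(t,s)y+\int_s^t\Delta(t,r)\R(r,s)y\dd r,\label{R1}\\
\partial_s\R(t,s)y&=-\R(t,s)\A(s)y-\int_s^t\R(t,r)\Delta(r,s)y\dd r.\label{R2}
\end{align}
\end{definition}

We assume the following throughout.
\begin{enumerate}
\item[\textbf{(A1)}] Each $\A(t)$, with domain $\Y$, generates an analytic
$C_0$-semigroup $(T_t(r))_{r\ge0}$, and $\A(\cdot)y\in C^1([0,b];\X)$ for $y\in\Y$.
\item[\textbf{(A2)}] For $y\in\Y$, the functions $\Delta(t,s)y$ and
$\partial_s\Delta(t,s)y$ are continuous on $\Sigma$, and a resolvent operator exists.
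\end{enumerate}
Both follow from the hypotheses (R), (E1) and (E2) of \cite{NLND}. By uniform
boundedness, $\A'$, $\Delta$ and $\partial_s\Delta$ are bounded in
$\mathcal L(\Y,\X)$, so $\A$ is Lipschitz in that norm. The perturbation theorem
for analytic semigroups and the compactness of $[0,b]$ then give, uniformly in $t$,
\begin{equation}\label{an}
\|y\|_\Y\le C(\|y\|+\|\A(t)y\|),\qquad
\|\A(t)^kT_t(r)\|\le Cr^{-k}\quad(k=0,1,2,\ 0<r\le2b).
\end{equation}

\subsection{Smoothing properties of the resolvent operator}

For any fixed $\ell>0$, an equivalent norm on $\X_p$ is
\begin{equation}\label{norm}
\|x\|+\Big(\int_0^\ell\|\A(t)T_t(r)x\|^p\dd r\Big)^{1/p},
\end{equation}
with constants independent of $t$, and $x\in\X_p$ exactly when this quantity is
finite \cite[Section 2.2]{Lu}. The interpolation inequality
$\|y\|_{\X_p}\le C\|y\|^{1/p}\|y\|_\Y^{1-1/p}$ and \eqref{an} yield
\begin{equation}\label{sm}
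\|T_t(r)\|_{\mathcal L(\X,\X_p)}+r\|\A(t)T_t(r)\|_{\mathcal L(\X,\X_p)}
\le Cr^{1/p-1}.
\end{equation}

The next lemma removes both the memory and the time dependence, modulo $\X_p$. The
idea of estimating the primitive of the resolvent in $\Y$ comes from the autonomous
theory \cite{DGS}.

\begin{lem}\label{freeze}
For $0\le s<t\le b$ and $v\in L^p(0,t;\X)$,
\begin{gather}
\|\R(t,s)-T_t(t-s)\|_{\mathcal L(\X,\X_p)}\le C,\qquad
\|\R(t,s)\|_{\mathcal L(\X,\X_p)}\le C(t-s)^{1/p-1},\label{fr}\\
\Big\|\int_0^t\R(t,s)v(s)\dd s\Big\|_{\X_p}\le C\|v\|_{L^p}.\label{tr}
\end{gather}
\end{lem}

\begin{proof}
Let $x\in\Y$, $y(r)=\R(r,s)x$ and $w(r)=\int_s^ry(\xi)\dd\xi$. An integration by
parts in the memory term of \eqref{R1} gives $y'=(\A w)'+e$, where
\[
e(r)=\big(\Delta(r,r)-\A'(r)\big)w(r)-\int_s^r\partial_\xi\Delta(r,\xi)w(\xi)\dd\xi,
\qquad \|e(r)\|\le C\sup_{[s,r]}\|w\|_\Y.
\]
Hence $\A(r)w(r)=y(r)-x-\int_s^re(\xi)\dd\xi$. By \eqref{an} and Gronwall's lemma,
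$\|w(r)\|_\Y+\|e(r)\|\le C\|x\|$.

Put $\psi(r)=(\A(r)-\A(t))w(r)$. Then $\psi(s)=\psi(t)=0$,
$\|\psi(r)\|\le C(t-r)\|x\|$, and $y'=\A(t)y+\psi'+e$. Variation of constants and a
second integration by parts give
\[
y(t)-T_t(t-s)x=\int_s^t\big[\A(t)T_t(t-r)\psi(r)+T_t(t-r)e(r)\big]\dd r.
\]
By \eqref{sm}, the integrand has $\X_p$-norm at most $C(t-r)^{1/p-1}\|x\|$. The
first estimate in \eqref{fr} follows by density, and the second then follows from
\eqref{sm}.

It is now enough to prove \eqref{tr} with $T_t(t-s)$ in place of $\R(t,s)$. We have
\[
\Big\|\A(t)T_t(r)\int_0^tT_t(t-s)v(s)\dd s\Big\|
\le C\int_0^t\frac{\|v(t-s)\|}{r+s}\dd s,
\]
and Hilbert's inequality bounds the $L^p(\mathrm dr)$-norm of the right side by
$C\|v\|_{L^p}$.
\end{proof}

From now on we write $A=\A(a)$ and $T=T_a$.

\begin{lem}\label{lift}
Let $\chi\in C^1([0,a];[0,1])$ with $\chi(0)=0$ and $\chi(a)=1$, and put
\[
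(\mathsf Px)(t)=\chi(t)T(a-t)x,\qquad x\in\X.
\]
If $\V$ is onto and $x\in\X_p$, there is $u\in L^p(0,a;\mathbb K)$ such that
$(\mathsf Px)(t)=\int_0^t\R(t,s)\V u(s)\dd s$ on $[0,a]$.
\end{lem}

\begin{proof}
The function $z=\mathsf Px$ belongs to $C^1([0,a);\X)\cap C([0,a);\Y)$. By
\eqref{norm}, $z'\in L^p(0,a;\X)$ and $z\in L^p(0,a;\Y)$. Therefore
\[
v(t)=z'(t)-\A(t)z(t)-\int_0^t\Delta(t,s)z(s)\dd s
\]
defines an element of $L^p(0,a;\X)$. For $t<a$, differentiate
$s\mapsto\R(t,s)z(s)$ using \eqref{R2}, integrate over $[0,t]$ and apply Fubini's
theorem. This gives $z(t)=\int_0^t\R(t,s)v(s)\dd s$, and the identity extends to
$t=a$ by continuity. By the Bartle--Graves theorem, $\V$ has a continuous right
inverse $B$ with $\|B(y)\|\le C\|y\|$. Take $u=B\circ v$.
\end{proof}

\begin{remark}\label{bounded}
The range of $Zu=\int_0^a\R(a,s)\V u(s)\dd s$ is thus contained in $\X_p$, with
equality if $\V$ is onto. If $\X_p=\X$, then
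$r\|AT(r)x\|^p\le C\int_0^r\|AT(s)x\|^p\dd s\le C\|x\|^p$. Hence
$\|T(r)-I\|\to0$ as $r\to0$, and $A$ is bounded. So the hypothesis of \cite{NLND}
that $Z$ is onto $\X$ excludes unbounded generators.
\end{remark}

\subsection{Regulated functions and measure of noncompactness}

Let $\mu_h$ be the measure with $\mu_h([s,t))=h(t)-h(s)$. An integral
$\int_s^t\cdots\mathrm dh$ is taken over $[s,t)$. We denote by $\mathcal R$ the space
of regulated functions $[0,a]\to\X$, that is, those having one-sided limits, with
the supremum norm. A subset $D$ is equiregulated if these limits are uniform over
$D$. If $D$ is equiregulated and every $D(t)=\{\zeta(t):\zeta\in D\}$ is relatively
compact, then $D$ is relatively compact \cite{Fr}. We write $\lambda$ for the
Hausdorff measure of noncompactness in $\X$.

\begin{lem}[\cite{He}]\label{heinz}
Let $(f_n)$ be a uniformly bounded sequence of strongly $\mu_h$-measurable
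functions. If $\lambda(\{f_n(s)\}_n)\le k(s)$ with $k$ integrable, then
$\lambda(\{\int_0^tf_n\dd h\}_n)\le2\int_0^tk\dd h$.
\end{lem}

\begin{thm}[\cite{Mo}]\label{monch}
Let $U$ be an open ball centered at $0$ in a Banach space, and let $\Psi$ be a
continuous map of $\overline U$ into that space. Suppose that every countable
$D\subset\overline U$ with $D\subset\overline{co}(\{0\}\cup\Psi D)$ is relatively
compact, and that $\zeta\ne\vartheta\Psi\zeta$ for $\zeta\in\partial U$ and
$0<\vartheta<1$. Then $\Psi$ has a fixed point.
\end{thm}

For $\zeta\in\mathcal R$ put
\[
(\Phi\zeta)(t)=\R(t,0)(\zeta_0-g(\zeta))+\int_0^t\R(t,s)\delta(s,\zeta(s))\dd h(s).
\]

\begin{definition}
A mild solution of \eqref{sys} is a function $\zeta\in\mathcal R$ such that
$\zeta(t)=(\Phi\zeta)(t)+\int_0^t\R(t,s)\V u(s)\dd s$ on $[0,a]$. The system is
\emph{$\X_p$-controllable at time $a$} if, for all $\zeta_0\in\X$ and
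$\zeta_1\in\X_p$, some $u\in L^p(0,a;\mathbb K)$ admits a mild solution with
$\zeta(a)+g(\zeta)=\zeta_1$.
\end{definition}

\subsection{Wiener integrals and capacities}

Let $\nu$ be the image of $\mu_h|_{[0,a)}$ under $s\mapsto a-s$, and set
\[
m(t)=\nu((0,t]),\qquad Jf=\int_{(0,a]}T(t)f(t)\dd\nu(t).
\]
Then $m(t)=h(a)-h(a-t)$ for $t\le a$, and $m(0^+)=0$. By \eqref{sm},
\begin{equation}\label{far}
\|Jf\|_{\X_p}\le C_\eps\|f\|_\infty\quad\text{if $f=0$ on $(0,\eps]$}.
\end{equation}
If $f_\zeta(t)=\delta(a-t,\zeta(a-t))$ is bounded, Lemma \ref{freeze} shows that
\begin{equation}\label{red}
(\Phi\zeta)(a)-Jf_\zeta\in\X_p,\qquad\text{and}\qquad
\zeta(a)-(\Phi\zeta)(a)\in\X_p\ \text{ if $\zeta$ is a mild solution}.
\end{equation}

\begin{lem}\label{hardy}
Let $0\le\sigma<1-1/p$ and $\Pi_\sigma(s)=\int(s+t)^{\sigma-1}\dd\nu(t)$. For all
$\rho\ge0$,
\[
\|\Pi_\sigma\|_{L^p(\rho,\infty)}\le p\,\|t^{\sigma-1}m(t)\|_{L^p(\rho,\infty)}.
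\]
The right side is finite for $\rho>0$. For $\rho=0$ it is finite exactly when
$\W_{1-1/p-\sigma,p}h(a)<\infty$.
\end{lem}

\begin{proof}
Since $(s+t)^{\sigma-1}\le\int_{\max(s,t)}^\infty r^{\sigma-2}\dd r$, we have
$\Pi_\sigma(s)\le\int_s^\infty r^{\sigma-1}m(r)\,\mathrm dr/r$. Apply Hardy's
inequality to $r^{\sigma-1}m(r)\mathbf 1_{r>\rho}$. The last two assertions hold
because $m$ is bounded and $(1-\sigma)p>1$.
\end{proof}

Given $0<d<1$, put
\begin{equation}\label{aq}
q=\frac{p+1}{p},\qquad\alpha=\frac{1-d}{q}.
\end{equation}
Let $\G\in L^1(\mathbb R)$ be the Bessel kernel, which is positive and even. The
capacity $C_{\alpha,q}(E)$ is the infimum of $\|\phi\|_q^q$ over all $\phi\ge0$
with $\G*\phi\ge1$ on $E$. We use three facts from
\cite[Sections 2.3, 2.5 and 4.5]{AH}. The third is Wolff's inequality \cite{HW}.
\begin{enumerate}
\item[\textbf{(P1)}] If $C_{\alpha,q}(E)=0$, there is $0\le\phi\in L^q$ with
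$\G*\phi=\infty$ on $E$.
\item[\textbf{(P2)}] A Borel set of positive capacity carries a nonzero finite
positive measure $\omega$ with $\G*\omega\in L^{p+1}$.
\item[\textbf{(P3)}] For every finite positive measure $\omega$, with constants
depending only on $d$ and $p$,
\[
\|\G*\omega\|_{p+1}^{p+1}\asymp
\int_{\mathbb R}\int_0^1\Big(\frac{\omega([x-t,x+t])}{t^d}\Big)^p
\frac{\mathrm dt}{t}\dd\omega(x).
\]
\end{enumerate}
Sets of zero capacity have Hausdorff dimension at most $d$, and sets of finite
$d$-dimensional Hausdorff measure have zero capacity \cite[Section 5.1]{AH}.

\section{Main results}\label{s3}

We use the following hypotheses.
\begin{enumerate}
\item[\textbf{(H1)}] The map $\delta(t,x)$ is strongly $\mu_h$-measurable in $t$ and
continuous in $x$. For some $L>0$, all $t$, all $x$ and all bounded $D\subset\X$,
\[
\|\delta(t,x)\|\le L(1+\|x\|),\qquad\lambda(\delta(t,D))\le L\lambda(D).
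\]
\item[\textbf{(H2)}] The map $g:\mathcal R\to\X$ is continuous and compact, takes its
values in $\X_p$, and satisfies $\|g(\zeta)\|\le c\|\zeta\|_\infty+c'$.
\item[\textbf{(H3)}] $\liminf_{r\to0}r\|AT(r)\|>0$.
\end{enumerate}
Since $\|AT(r)\|\ge|\xi e^{r\xi}|$ for $\xi$ in the spectrum of $A$, condition (H3)
holds if, for some $K>1$, the spectrum meets every annulus
$\{\rho\le|\xi|\le K\rho\}$ with $\rho$ large. An example is the Dirichlet Laplacian
on a bounded open subset of $\mathbb R^n$, whose $k$-th eigenvalue is of order
$k^{2/n}$. The negative result needs some condition of this kind, because $\X_p=\X$
when $A$ is bounded.

\begin{thm}\label{suff}
Assume (A1), (A2), (H1), that $\V$ is onto, and that
\begin{equation}\label{test}
\W_{1-1/p,p}h(a)=\int_0^a\Big(\frac{h(a)-h(a-t)}{t}\Big)^p\mathrm dt<\infty.
\end{equation}
Then every mild solution satisfies $\zeta(a)\in\X_p$. Moreover, there is $c_0>0$ such
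that \eqref{sys} is $\X_p$-controllable at time $a$ for every $g$ satisfying (H2)
with $c\le c_0$. In particular, for $g=0$ the set reached from any $\zeta_0\in\X$ is
exactly $\X_p$.
\end{thm}

\begin{proof}
Let $M\ge1$ bound $\|\R(t,s)\|$ and $\|T(r)\|$ for $r\le a$, and put $L_1=4M^2L$.
Choose $\eps\in(0,a)$ with $L_1m(\eps)\le1/2$, and take $\chi=0$ on $[0,a-\eps]$ in
Lemma \ref{lift}. Define
\begin{equation}\label{Psi}
\Psi\zeta=\Phi\zeta+\mathsf P\big(\zeta_1-g(\zeta)-(\Phi\zeta)(a)\big).
\end{equation}
Steps 1--4 produce a fixed point of $\Psi$ \emph{without using \eqref{test}}. Write
$t^*=t$ if $t\le a-\eps$, and $t^*=a$ otherwise.

\medskip\noindent\textbf{Step 1: A Gronwall inequality.}
For a bounded Borel function $\beta\ge0$ and a constant $B\ge0$,
\begin{equation}\label{gr}
\beta(t)\le B+L_1\int_0^{t^*}\beta\dd h\ \text{ on }[0,a]
\quad\Longrightarrow\quad\sup\beta\le CB.
\end{equation}
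Indeed, the set $\{0\le s_1<\dots<s_k<a\}$ has $\mu_h^{\otimes k}$-measure at most
$m(a)^k/k!$. Iteration therefore gives $\beta\le Be^{L_1m(a)}$ on $[0,a-\eps]$.
Consequently $\sup\beta\le B+L_1m(a)Be^{L_1m(a)}+\frac12\sup\beta$.

\medskip\noindent\textbf{Step 2: Compactness and continuity.}
Let $D\subset\mathcal R$ be countable and bounded, with every $D(s)$ relatively
compact. By (H1), every $\delta(s,D(s))$ is relatively compact. Strong continuity of
$\R$ shows that
\[
\sup\big\{\|(\R(t',s)-\R(t,s))\delta(s,\zeta(s))\|:\ \zeta\in D,\
s\le t\le t'\le a,\ t'-t\le\eta\big\}
\]
tends to $0$ with $\eta$ for each $s$, and this supremum is uniformly bounded. The
set $g(D)$ is also relatively compact. By dominated convergence there is a function
$\varpi$ with $\varpi(0^+)=0$ such that
\[
\|(\Phi\zeta)(t')-(\Phi\zeta)(t)\|\le\varpi(t'-t)+C(h(t')-h(t)),
\qquad\zeta\in D,\ t<t'.
\]
Thus $\Phi D$ is equiregulated. Each $(\Phi D)(t)$ is relatively compact by
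Lemma \ref{heinz}. Hence $\Phi D$ is relatively compact in $\mathcal R$, and so is
$\Psi D$, since $\mathsf P\in\mathcal L(\X,\mathcal R)$. The case of a singleton
shows that $\Psi$ maps $\mathcal R$ into itself. It is continuous by (H1), (H2) and
dominated convergence.

\medskip\noindent\textbf{Step 3: The boundary condition.}
If $\zeta=\vartheta\Psi\zeta$ with $0<\vartheta<1$, then $\beta(t)=\|\zeta(t)\|$
satisfies the hypothesis of \eqref{gr} with
$B=C(1+\|\zeta_0\|+\|\zeta_1\|+\|g(\zeta)\|)$. Hence
\[
\|\zeta\|_\infty\le C_1\big(1+\|\zeta_0\|+\|\zeta_1\|+c'+c\|\zeta\|_\infty\big),
\]
where $C_1$ is independent of $g,\zeta_0,\zeta_1$. For $c\le c_0:=1/(2C_1)$, all such
$\zeta$ lie in a fixed open ball $U$.

\medskip\noindent\textbf{Step 4: M\"onch's condition.}
Let $D\subset\overline U$ be countable with
$D\subset\overline{co}(\{0\}\cup\Psi D)$, and put
$\beta(t)=\sup_{s\le t}\lambda(D(s))$. Lemma \ref{heinz} gives
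$\lambda((\Phi D)(t))\le2ML\int_0^t\beta\dd h$. Therefore
\[
\lambda(D(t))\le\lambda((\Psi D)(t))\le L_1\int_0^{t^*}\beta\dd h.
\]
The right side is nondecreasing in $t$, so \eqref{gr} gives $\beta=0$. By Step 2,
$\Psi D$ is relatively compact, and hence so is $D$. Theorem \ref{monch} provides a
fixed point of $\Psi$.

\medskip\noindent\textbf{Step 5: The control belongs to $L^p$.}
For bounded $f$, \eqref{an} gives $\|AT(s)Jf\|\le C\|f\|_\infty\Pi_0(s)$. By
\eqref{test} and Lemma \ref{hardy}, $Jf\in\X_p$. By \eqref{red},
$(\Phi\zeta)(a)\in\X_p$ for all $\zeta\in\mathcal R$, and all mild solutions end in
$\X_p$. If $\zeta_1\in\X_p$, the argument of $\mathsf P$ in \eqref{Psi} belongs to
$\X_p$. Lemma \ref{lift} then shows that the fixed point is a mild solution for some
$u\in L^p$. Evaluating \eqref{Psi} at $a$ gives $\zeta(a)+g(\zeta)=\zeta_1$.
\end{proof}

\begin{thm}\label{nec}
Assume (A1), (A2), (H3), and that the integral in \eqref{test} diverges. There is a
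strongly measurable $f:[0,a]\to\X$ with $\|f\|_\infty\le1$ and the following
property. Let $\varphi:\X\to\mathbb R$ be continuous and let
\[
\delta(t,x)=\varphi(x)f(a-t).
\]
Then, for any $\V$, $g$, $\zeta_0$ and $u\in L^p(0,a;\mathbb K)$, a mild solution
with $\zeta(a)\in\X_p$ satisfies $\varphi(\zeta(a))=0$.
\end{thm}

If $\varphi$ is a nonzero constant, no state of $\X_p$ can be reached, not even $0$.
If $0\ne\varphi\in\X^*$, then $\delta$ is linear of rank at most one, and the
reachable states of $\X_p$ lie in a hyperplane. In both cases, scaling $\varphi$
makes the constant $L$ in (H1) as small as we wish.

\begin{proof}
Put $[x]_\rho=(\int_\rho^a\|AT(s)x\|^p\dd s)^{1/p}$, so that $x\in\X_p$ exactly when
$[x]_0<\infty$. Define
\[
S(\eps,\rho)=\sup\{[Jf]_\rho:\ \|f\|_\infty\le1,\ f=0\text{ outside }(0,\eps]\},
\]
the supremum being over strongly measurable $f$. For $\rho>0$ we have
$S(\eps,\rho)\le C_\rho m(\eps)$, which tends to $0$ with $\eps$.

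\medskip\noindent\textbf{Step 1: For each $\eps>0$, $S(\eps,\rho)\to\infty$ as
$\rho\to0$.}
Let $t_k=2^{-k}a$, $I_k=(t_{k+1},t_k]$ and $\nu_k=\nu(I_k)$. We have
\[
t_k^{1/p-1}m(t_k)=\sum_{j\ge k}2^{-(j-k)(1-1/p)}\,t_j^{1/p-1}\nu_j.
\]
Young's inequality gives
\[
\infty=\int_0^a\frac{m(t)^p}{t^p}\dd t\le C\sum_kt_k^{1-p}m(t_k)^p
\le C\sum_kt_k^{1-p}\nu_k^p.
\]
By (H3) there are $c_*>0$, an index $k_0$ with $t_{k_0}\le\eps$, and unit vectors
$x_k$ such that $\|AT(2t_k)x_k\|\ge c_*/t_k$ for $k\ge k_0$. Let $M$ bound
$\|T(r)\|$ for $r\le a$. For independent symmetric random signs $e_k$ and
$k_1>k_0$, put
\[
f(t)=\frac1M\sum_{k=k_0}^{k_1}e_k\mathbf 1_{I_k}(t)\,T(t_k-t)x_k,
\qquad\text{so that}\qquad
Jf=\frac1M\sum_{k=k_0}^{k_1}e_k\nu_kT(t_k)x_k.
\]
Then $\|f\|_\infty\le1$. Let $s\in I_k$. Jensen's inequality, applied to all signs
except $e_k$, and the identity $AT(2t_k)=T(t_k-s)AT(s+t_k)$ give
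\[
\mathbb E\|AT(s)Jf\|^p\ge\Big(\frac{\nu_k}{M}\|AT(s+t_k)x_k\|\Big)^p
\ge\Big(\frac{c_*\nu_k}{M^2t_k}\Big)^p.
\]
Hence $\mathbb E[Jf]_0^p\ge C^{-1}\sum_{k=k_0}^{k_1}t_k^{1-p}\nu_k^p$, which is
unbounded in $k_1$. Thus $S(\eps,0)=\infty$, and the claim follows by monotone
convergence.

\medskip\noindent\textbf{Step 2: Construction of $f$.}
We use a gliding hump argument. By \eqref{far}, there is $B(\eps)\ge0$ such that
$[Jf]_0\le B(\eps)\|f\|_\infty$ whenever $f=0$ on $(0,\eps]$. Start with
$\eps_1=a$. Given $\eps_i$, choose $\rho_i>0$ with
\[
S_i:=S(\eps_i,\rho_i)\ge i\,(1+B(\eps_i)).
\]
Choose $f_i$ vanishing outside $(0,\eps_i]$, with $\|f_i\|_\infty\le1$ and
$[Jf_i]_{\rho_i}\ge S_i-1$. Then choose $0<\eps_{i+1}\le\eps_i/2$ with
$S(\eps_{i+1},\rho_i)\le1$. Set $f=f_i$ on $(\eps_{i+1},\eps_i]$ and $f(0)=0$.

\medskip\noindent\textbf{Step 3: No control can compensate.}
Let $\zeta$ be a mild solution with $\varphi(\zeta(a))\ne0$. Its range is relatively
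compact, and it is left continuous at $a$ by dominated convergence. So
$\beta(t)=\varphi(\zeta(a-t))/\varphi(\zeta(a))$ is bounded and $\beta(0^+)=1$. Write
\[
\beta f=f_i+(\beta-1)f_i\mathbf 1_{(\eps_{i+1},\eps_i]}
+(\beta f-f_i)\mathbf 1_{(0,\eps_{i+1}]}+\beta f\mathbf 1_{(\eps_i,a]}.
\]
It follows that
\[
[J(\beta f)]_{\rho_i}\ge S_i-1-S_i\sup_{(0,\eps_i]}|\beta-1|
-(\|\beta\|_\infty+1)-\|\beta\|_\infty B(\eps_i)\longrightarrow\infty.
\]
Thus $Jf_\zeta=\varphi(\zeta(a))J(\beta f)\notin\X_p$, and $\zeta(a)\notin\X_p$ by
\eqref{red}.
\end{proof}

We now let the terminal time vary. The integral \eqref{wiener} is a one-sided Wolff
potential. For two-sided potentials the link with capacity is classical
\cite{HW,AH}, and Step 1 below is the standard argument. The converse needs a
separate construction, since only the mass lying strictly before $a$ counts.

\begin{thm}\label{cap}
Let $0<d<1$, let $\alpha,q$ be given by \eqref{aq}, and let $E\subset(0,b]$. There is
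a nondecreasing left continuous $h$ with $\W_{d,p}h=\infty$ on $E$ if and only if
$C_{\alpha,q}(E)=0$. In that case $h$ can be chosen to be a pure jump function.
\end{thm}

\begin{proof}
\textbf{Step 1: Necessity.}
Replacing $h(a)-h(a-t)$ by $\mu_h((a-t,a))$ does not change \eqref{wiener}. By
Fatou's lemma, $\W_{d,p}h$ is therefore lower semicontinuous, and
$E_h=\{\W_{d,p}h=\infty\}$ is a $G_\delta$ set. Suppose that it has positive
capacity. By (P2) and (P3), it carries a measure $\omega\ne0$ such that
\[
\int_0^1\Big(\frac{\omega([a-t,a+t])}{t^d}\Big)^p\frac{\mathrm dt}{t}<\infty
\quad\text{for $\omega$-almost every }a.
\]
By the differentiation theorem for Radon measures,
$\mu_h([a-t,a+t])/\omega([a-t,a+t])$ has a finite limit as $t\to0$, for
$\omega$-almost every $a$. Hence $\W_{d,p}h<\infty$ $\omega$-almost everywhere, a
contradiction.

\medskip\noindent\textbf{Step 2: Placing jumps from left to right.}
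Let $O_i=(x_i,x_i+\ell_i)$, with $x_1<\dots<x_n$, be disjoint intervals on which
$\G*\phi\ge1$, where $0\le\phi\in L^q$. We construct a measure $\omega$ with masses
$w_i\ge0$ at the points $x_i$. The quantity
\[
U_i=\int_{\ell_i}^\infty\Big(\frac{\omega([x_i-t,x_i])}{t^d}\Big)^p
\frac{\mathrm dt}{t}\ \ge\ \frac{w_i^p}{dp\,\ell_i^{dp}}
\]
depends only on $w_1,\dots,w_i$, and is continuous and increasing in $w_i$.
Successively let $w_i$ be the least nonnegative number for which $U_i\ge1$. Then
\begin{equation}\label{greedy}
w_i>0\quad\Longrightarrow\quad U_i=1\ \text{ and }\ w_i^p\ell_i^{-dp}\le dp.
\end{equation}
If $x\in O_i$ and $t\ge\ell_i$, then $[x_i-t,x_i]\subset[x-2t,x)$. Hence
\begin{equation}\label{low}
\int_0^\infty\Big(\frac{\omega([x-t,x))}{t^d}\Big)^p\frac{\mathrm dt}{t}\ge2^{-dp},
\qquad x\in O_1\cup\dots\cup O_n.
\end{equation}

\medskip\noindent\textbf{Step 3: The total mass satisfies
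$|\omega|\le C\|\phi\|_q^q$, with $C=C(d,p)$.}
Let $\widetilde\omega$ be obtained by spreading each $w_i$ uniformly over $O_i$. Fix
$t>0$ and let $Q$ run over the intervals $[jt,(j+1)t)$, $j\in\mathbb Z$. Then
\[
\int\widetilde\omega([x-t,x+t])^p\dd\widetilde\omega(x)
\le C\sum_Q\widetilde\omega(Q)^{p+1}.
\]
Call $O_i$ long if $\ell_i>t$, and short otherwise. Each $Q$ meets at most two long
intervals. A long $O_i$ meets at most $3\ell_i/t$ intervals $Q$, and gives each of
them mass at most $w_it/\ell_i$. A short interval meets at most two intervals $Q$.
The left endpoints of the short intervals meeting a given $Q$ are within $2t$ of one
another. With all sums restricted to these intervals,
\[
\Big(\sum_iw_i\Big)^{p+1}\le(p+1)\sum_iw_i\Big(\sum_{j\le i}w_j\Big)^p
\le(p+1)\sum_iw_i\,\omega([x_i-2t,x_i])^p.
\]
Altogether,
\[
\sum_Q\widetilde\omega(Q)^{p+1}\le
C\sum_{\ell_i>t}w_i^{p+1}\Big(\frac t{\ell_i}\Big)^p
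+C\sum_{\ell_i\le t}w_i\,\omega([x_i-2t,x_i])^p.
\]
Multiply by $t^{-dp-1}$ and integrate over $t>0$. Since $d<1$, (P3) and
\eqref{greedy} yield
\[
\|\G*\widetilde\omega\|_{p+1}^{p+1}\le C\sum_iw_i\big(w_i^p\ell_i^{-dp}+U_i\big)
\le C|\omega|.
\]
The exponents $q$ and $p+1$ are conjugate, so the claim follows from
\[
|\omega|\le\int\G*\phi\dd\widetilde\omega=\int\phi\,(\G*\widetilde\omega)\dd x
\le C\|\phi\|_q\,|\omega|^{1/(p+1)}.
\]

\medskip\noindent\textbf{Step 4: Sufficiency.}
Let $C_{\alpha,q}(E)=0$ and take $\phi$ from (P1). Using differences of successive
truncations, write $\phi=\sum_{k\ge0}\phi_k$, where each $\phi_k\ge0$ is bounded and
$\|\phi_k\|_q\le8^{-k}$ for $k\ge1$. The functions $v_k=\G*\phi_k$ are bounded and
continuous, and $\sum v_k=\infty$ on $E$. So every point of $E$ belongs to infinitely
many of the compact sets
\[
E_k=\{x\in[0,b]:v_k(x)\ge2^{-k}\},\qquad k\ge1.
\]
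Finitely many components of $\{x\in(-1,b+1):v_k(x)>2^{-k-1}\}$ cover $E_k$. Apply
Steps 2 and 3 to these intervals and to $2^{k+1}\phi_k$. We obtain a finitely
supported measure $\omega_k$ with $|\omega_k|\le C4^{-k}$ that satisfies \eqref{low}
on $E_k$.

The measure $\omega=\sum_{k\ge1}2^k\omega_k$ is finite and purely atomic, and for it
the integral in \eqref{low} is infinite at every $a\in E$. The part of that integral
over $t>a$ is finite. Hence $h(t)=\omega([0,t))$ satisfies $\W_{d,p}h=\infty$ on $E$.
\end{proof}

Call $a$ \emph{regular} for $h$ if \eqref{sys}, with $g=0$, is $\X_p$-controllable at
time $a$ for every $\delta$ satisfying (H1). The three theorems give the following.

\begin{cor}\label{cor}
Assume (A1), (A2), that $\V$ is onto, and that (H3) holds for every $a\in(0,b]$. Then
$a$ is regular if and only if \eqref{test} holds. A set $E\subset(0,b]$ consists of
irregular times for some $h$ if and only if $C_{1/(p+1),\,(p+1)/p}(E)=0$.
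\end{cor}

\begin{remark}\label{dense}
For every $h$, the integral \eqref{wiener} is finite at almost every $a$. On the
other hand, it tends to infinity as $a$ decreases to a jump point of $h$. If the
jumps are dense, each open set $\{\W_{d,p}h>n\}$ is therefore dense, and the test
fails on a dense $G_\delta$ set of terminal times.
\end{remark}

\section{Example}\label{s4}

The perturbation in Theorem \ref{nec} depends on $h$ and $a$. We now show that the
same phenomenon occurs for a single autonomous pointwise nonlinearity, with a
different exponent. Let $\Omega\subset\mathbb R^n$ be bounded and open, and consider
\begin{equation}\label{ex}
\left\{\begin{array}{l}
\mathrm d_tN=\Big[\tau(t)\nabla^2N+\displaystyle\int_0^tG(t,s)\nabla^2N(s)\dd s
+\theta u\Big]\mathrm dt+F(N)\dd h(t)\quad\text{in }\Omega,\\[2mm]
N=0\ \text{ on }\partial\Omega,\qquad N(0)+g(N)=N_0\in L^2(\Omega).
\end{array}\right.
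\end{equation}
Here $\theta>0$, $u\in L^2((0,a)\times\Omega)$, $G\in C^1([0,b]^2)$, and
$\tau\in C^1([0,b])$ is positive. The function $F:\mathbb R\to\mathbb R$ is Lipschitz
with constant $L_F$, and $F(0)\ne0$. The example of \cite{NLND} corresponds to an
interval and $F=M_0\cos$, once the sign of $\tau$ is chosen to make the equation
forward parabolic.

Let $\Lambda=-\nabla^2$ be the Dirichlet Laplacian on $\X=L^2(\Omega)$, and take
$\Y=\mathsf D(\Lambda)$, $\A(t)=-\tau(t)\Lambda$, $\Delta(t,s)=-G(t,s)\Lambda$,
$\V=\theta I$ and $\delta(t,x)=F\circ x$. After extending $\tau$ and $G$ to $C^1$
functions that are constant near infinity, with $\tau>0$, Grimmer's conditions
(C1)--(C3), as stated in \cite{NLND}, are satisfied. So a resolvent operator exists
\cite{Gr}, and (A1), (A2), (H1) and (H3) hold. With $p=2$, the spectral theorem and
\eqref{norm} give $\X_2=\mathsf D(\Lambda^{1/2})=H^1_0(\Omega)$.

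The domain enters through its heat loss. We assume that, for some $\kappa\in(0,1)$,
\begin{equation}\label{loss}
\mathsf H(r):=\int_\Omega\big(1-e^{-r\Lambda}1\big)\dd x\asymp r^\kappa,
\qquad0<r\le1.
\end{equation}
Bounded Lipschitz domains satisfy \eqref{loss} with $\kappa=1/2$. Indeed, the
integrand is the probability that Brownian motion started at $x$ has left $\Omega$ by
time $r$. It is at most $C\exp(-\operatorname{dist}(x,\partial\Omega)^2/(Cr))$, and
by the exterior cone condition it is bounded below when
$\operatorname{dist}(x,\partial\Omega)\le\sqrt r$. The von Koch snowflake satisfies
\eqref{loss} with $\kappa=1-\log2/\log3$ \cite{vdB}.

\begin{thm}\label{heat}
Under the assumptions of this section, including \eqref{loss}, consider
\begin{equation}\label{test2}
\W_{(1-\kappa)/2,\,2}h(a)=\int_0^a\frac{(h(a)-h(a-t))^2}{t^{2-\kappa}}\dd t.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{test2} is finite, every mild solution of \eqref{ex}, for any
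$g$, satisfies $N(a)\in H^1_0(\Omega)$. The system is $H^1_0(\Omega)$-controllable at
time $a$ for every $g$ satisfying (H2) with $c$ sufficiently small.
\item[(ii)] If \eqref{test2} is infinite, no mild solution satisfies
$N(a)\in H^1_0(\Omega)$, whatever $N_0$, $g$ and $u$ are.
\end{enumerate}
In particular, for $g=0$, null controllability at time $a$ is equivalent to the
finiteness of \eqref{test2}. It fails at all times of a set $E\subset(0,b]$, for some
$h$, if and only if $C_{(1+\kappa)/3,\,3/2}(E)=0$.
\end{thm}

\begin{proof}
Put $\sigma=\kappa/2<1/2$ and $F_0=F-F(0)$. The idea is that each impulse inserts a
multiple of the constant function $1$, which violates the boundary condition, while
$F_0(N)$ contributes a term of lower order. To measure this we use Peetre's
$K$-functional, in the form of the seminorms
\[
|x|_r=\inf\big\{\|x-y\|+\sqrt r\,\|\nabla y\|:\ y\in H^1_0(\Omega)\big\},\qquad r>0.
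\]

\noindent\textbf{Step 1: Elementary estimates.}
The operators $T_t(s)=e^{-\tau(t)s\Lambda}$ contract both $\|x\|$ and $\|\nabla y\|$.
Composition with $F_0$ is $L_F$-Lipschitz on $L^2$ and maps $H^1_0$ into itself, with
$\|\nabla F_0(y)\|\le L_F\|\nabla y\|$. These facts and the spectral theorem give
\begin{equation}\label{K}
|T_t(s)x|_r\le|x|_r\le\|x\|,\qquad|F_0(x)|_r\le L_F|x|_r,\qquad
\|AT(r)x\|\le\frac Cr|x|_r.
\end{equation}
We claim that, for some $c_*>0$ and all small $r$,
\begin{equation}\label{one}
|1|_r\le Cr^\sigma,\qquad c_*r^{\sigma-1}\le\|AT(r)1\|\le Cr^{\sigma-1}.
\end{equation}
Let $\varrho$ be the spectral measure of the function $1$, so that
$\mathsf H(r)=\int(1-e^{-r\xi})\dd\varrho(\xi)$. Both $(1-e^{-\xi})^2$ and
$\xi e^{-2\xi}$ are at most $1-e^{-\xi}$. Taking $y=e^{-r\Lambda}1$ gives
$|1|_r\le2\mathsf H(r)^{1/2}$, which proves the two upper bounds.

For $j\ge2$, separate consideration of the ranges $\xi\le1/j$, $1/j\le\xi\le j$ and
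$\xi\ge j$ shows that
\[
1-e^{-\xi}\le\tfrac2j(1-e^{-j\xi})+C_j\xi^2e^{-2\xi}+2(1-e^{-\xi/j}).
\]
Replace $\xi$ by $r\xi$ and integrate against $\varrho$. For $r\le1/j$, \eqref{loss}
gives
\[
\mathsf H(r)\le C_jr^2\|\Lambda e^{-r\Lambda}1\|^2
+C(j^{\kappa-1}+j^{-\kappa})r^\kappa,
\]
with $C$ independent of $j$. For a large fixed $j$ the last term is at most
$\mathsf H(r)/2$, and the lower bound follows.

\medskip\noindent\textbf{Step 2: Regularity near the terminal time.}
Let $\zeta$ be either a mild solution, or a fixed point of \eqref{Psi} with
$\zeta_1-g(\zeta)\in H^1_0$. In both cases, by \eqref{tr} or by \eqref{K}
respectively,
\begin{equation}\label{both}
|\zeta(t)-(\Phi\zeta)(t)|_r\le C\sqrt r+|(\Phi\zeta)(a)|_r.
\end{equation}
Here and below, $C$ may depend on $\zeta$. We prove that
\begin{equation}\label{little}
r^{-\sigma}|\zeta(a-t)|_r\longrightarrow0\quad\text{as }(r,t)\to(0,0).
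\end{equation}
Take $\eps\le a/4$ with $4L_Fm(2\eps)\le1$, fix a small $r$, and put
$k(\rho)=\sup_{a-\rho\le t\le a}|\zeta(t)|_r$. Let $\eps\le\rho<\rho'\le2\eps$ and
$t\in[a-\rho,a]$. By \eqref{fr},
\[
\Big\|(\Phi\zeta)(t)-\int_{a-\rho'}^tT_t(t-s)F(\zeta(s))\dd h(s)\Big\|_{H^1_0}
\le C(\rho'-\rho)^{-1/2}.
\]
By \eqref{K} and \eqref{one}, the seminorm $|\cdot|_r$ of the integral is at most
$m(2\eps)(Cr^\sigma+L_Fk(\rho'))$. Using these bounds at $t$ and at $a$ in
\eqref{both}, we obtain
\[
k(\rho)\le C\sqrt r\,(\rho'-\rho)^{-1/2}+Cm(2\eps)r^\sigma+\tfrac12k(\rho').
\]
Iterate along $\rho_j=(2-2^{-j})\eps$. Since $k\le\|\zeta\|_\infty$ and
$\sum_j2^{-j}2^{j/2}<\infty$, it follows that
\[
k(\eps)\le C\sqrt{r/\eps}+Cm(2\eps)r^\sigma,
\]
with $C$ independent of $r$ and $\eps$. As $\sigma<1/2$ and $m(0^+)=0$, this proves
\eqref{little}.

\medskip\noindent\textbf{Step 3: For such $\zeta$, $(\Phi\zeta)(a)\in H^1_0$ if and
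only if \eqref{test2} is finite.}
Let $\eta=c_*|F(0)|/8$. By \eqref{K} and \eqref{little}, we can choose a new
$\eps\in(0,a)$ such that \eqref{one} holds for $r\le2\eps$ and
\[
\|AT(r)F_0(\zeta(a-t))\|\le\eta r^{\sigma-1},\qquad0<r\le2\eps,\quad0<t\le\eps.
\]
Set $y=F(0)y_1+y_2$, where
\[
y_1=\int_{(0,\eps]}T(t)1\dd\nu(t),\qquad
y_2=\int_{(0,\eps]}T(t)F_0(\zeta(a-t))\dd\nu(t).
\]
By \eqref{far} and \eqref{red}, $(\Phi\zeta)(a)-y\in H^1_0$. For $0<s\le\eps$,
\[
\|AT(s)y_1\|\le C\Pi_\sigma(s),\qquad\|AT(s)y_2\|\le\eta\Pi_\sigma(s).
\]
If \eqref{test2} is finite, Lemma \ref{hardy} therefore gives $y\in H^1_0$.

Conversely, suppose that $y\in H^1_0$. For $\xi\ge0$ and $s\le\eps$ we have
$\int_{(0,\eps]}e^{-t\xi}\dd\nu(t)\ge m(s)e^{-s\xi}$. By the spectral theorem and
\eqref{one},
\[
|F(0)|\,\|AT(s)y_1\|\ge|F(0)|\,m(s)\|AT(2s)1\|\ge4\eta\,s^{\sigma-1}m(s).
\]
For $0<\rho<\eps$, the number $I_\rho=\|s^{\sigma-1}m(s)\|_{L^2(\rho,\eps)}$ is
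finite. Lemma \ref{hardy} gives
\[
4\eta I_\rho\le\|AT(\cdot)y\|_{L^2(0,\eps;\X)}+2\eta I_\rho
+2\eta\|s^{\sigma-1}m(s)\|_{L^2(\eps,\infty)}.
\]
Thus $I_\rho$ stays bounded as $\rho\to0$, and \eqref{test2} is finite.

\medskip\noindent\textbf{Step 4: Conclusion.}
Step 3 and \eqref{red} prove (ii) and the first assertion of (i). Suppose that
\eqref{test2} is finite, that $\zeta_1\in H^1_0$, and that (H2) holds with $c$ small.
Steps 1--4 in the proof of Theorem \ref{suff} give a fixed point $\zeta$ of
\eqref{Psi}. By Step 3 above, $\zeta_1-g(\zeta)-(\Phi\zeta)(a)\in H^1_0$. By
Lemma \ref{lift}, $\zeta$ is a mild solution with an $L^2$ control, and
$\zeta(a)+g(\zeta)=\zeta_1$. The last assertion is Theorem \ref{cap} with $p=2$ and
$d=(1-\kappa)/2$.
\end{proof}

We end with three consequences for a bounded Lipschitz domain and $F=M_0\cos$,
$M_0\ne0$.
\begin{enumerate}
\item[(a)] The function $h$ used in \cite{NLND} satisfies $h(1)-h(1-t)\le t$. For
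$g=0$, the reachable set at time $1$ is therefore exactly $H^1_0$, with no
restriction on $M_0$ or $\theta>0$. Exact nonlocal controllability to all of $L^2$,
which is asserted in \cite{NLND}, does not hold. Indeed, for compact $g$ the states
$N(1)+g(N)$ lie in a countable union of compact subsets of $L^2$, and Baire's theorem
applies as in \cite{Tr}.
\item[(b)] Keep the impulse times $1-1/k$, let the jumps be $k^{-\gamma}$ with
$\gamma>1$, and take $g=0$. Then $h(1)-h(1-t)\asymp t^{\gamma-1}$, so \eqref{ex} is
null controllable at time $1$ exactly when $\gamma>5/4$. By Corollary \ref{cor},
$H^1_0$-controllability holds for all nonlinearities satisfying (H1) exactly when
$\gamma>3/2$.
\item[(c)] For $g=0$ and any $h$, the times at which \eqref{ex} is not null
controllable form a set of zero $C_{1/2,\,3/2}$ capacity. Its Hausdorff dimension is
at most $1/4$, and this value is attained by a pure jump function. If the jumps of
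$h$ are dense, the set is residual by Remark \ref{dense}.
\end{enumerate}

\section{Conclusion}

For parabolic systems with a surjective control operator and a generator satisfying
(H3), the reachable space survives all measure driven perturbations of class (H1)
exactly when the Wiener integral \eqref{test} converges. Smallness of the
nonlinearity is neither needed when the test holds nor sufficient when it fails. The
obstructions in Theorems \ref{nec} and \ref{heat}(ii) also apply to controls acting on
a subdomain. Our sufficiency proofs use the surjectivity of $\V$, and we leave open
the exact condition on $h$ for such localized controls.

\end{document}
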